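# K-Best Synchronization under an Arbitrary Symmetry Group Is Equivalent to Learning Noisy Parities

Claude

*Autonomous unpublished manuscript*

## A. Exact Recovery of the K-best Solution from Noisy Parities

In this section we determine the computational cost of K-best synchronization when nothing is assumed about the symmetry group. Sun et al. [22] align $n$ scans of a symmetric object by keeping $K$ candidate transformations per scan. An object with $m$ points can have exponentially many symmetries. The answer still has a short description, namely generators of the symmetry group and one map per scan.

We prove that computing this description is polynomial-time equivalent to solving noisy linear equations over prime fields (Theorem A.1). Thus no permutation group is harder to recover than the elementary abelian ones. The equivalence holds up to the exact identifiability threshold, which for arbitrary outliers is a fraction $2/3$ of correct maps. Section B derives an unconditional algorithm for all groups whose cost in $K$ is $K^{o(1)}$, and polynomial-time algorithms for three large classes. Section C discusses earlier work.

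### A.1. Noise Model and Tools

We first fix the noise model. A group $G\le S_m$ of admissible maps is given by generators, with $m\ge2$; the main example is $G=S_m$. The unknowns are a symmetry group $H\le G$ of order $K$ and maps $g_1=1,g_2,\dots,g_n\in G$. Each pair of scans is an edge independently with probability $p_e$, where $np_e\ge n^\alpha$. Each edge carries a label $Y_{ij}=Y_{ji}^{-1}\in G$ and independently has one of three types:

- **Good**, with probability $q$: $Y_{ij}=g_i^{-1}h_{ij}g_j$, with $h_{ij}$ uniform in $H$;
- **Adversarial**, with probability $\eta$: $Y_{ij}$ is arbitrary;
- **Random**, with probability $\rho=1-q-\eta$: $Y_{ij}$ is uniform in $G$.

Adversarial labels may depend on the unknowns, the graph and the edge types. The other labels are drawn afterwards, independently. The parameters are known, and $q>0$, $\eta\ge0$ and $0<\alpha\le1$ are constants.

The problem $\mathrm{Sync}(q,\eta,\alpha)$ asks for the *K-best solution*: generators of $H$ and one element of each coset $Hg_i$. We call it *efficiently solvable* if, for some constant $C_*$, a randomized $\mathrm{poly}(n)$-time algorithm succeeds with probability $1-o(1)$, uniformly over all instances with $n\ge m^{C_*}$.

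In the parity problem $\mathrm{Par}(q,\eta)$, we are given a prime $p$ and a dimension $k$, and must find a secret $s\in\mathbb F_p^k$. We receive independent equations $(a,b)\in\mathbb F_p^k\times\mathbb F_p$ with law
$$q\,\mathcal U_s+\eta\,\nu+(1-q-\eta)\,\mathcal U .$$
Here $\mathcal U$ is uniform, $\mathcal U_s$ is uniform on the hyperplane $b=\langle s,a\rangle$, and $\nu$ is arbitrary. This problem is *efficiently solvable* if $s$ can always be found with probability at least $1/2$ in time $\mathrm{poly}(pk)$. The case $\eta=0$ is standard learning parity with noise (LPN) over $\mathbb F_p$.

Our plan is to shrink $G$ until it equals the symmetry group. We can guess $O(\log m)$ uncorrupted symmetries in polynomial time. They need not generate $H$, but we show that they either reveal a proper subgroup of $G$ containing $H$, or turn the search for one into a parity problem. We then synchronize modulo that subgroup and repeat.

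Logarithms are to base 2. A *cocycle* of a group $R$ in a module $A$ is a map $c:R\to A$ with $c(xy)=c(x)+x\,c(y)$. Its zero set is a subgroup. We use the following known results, which rely on the classification of finite simple groups.

- **(T1)** [13, 20] For subgroups of $S_m$, the following take time $\mathrm{poly}(m)$: membership, order, uniform sampling, stabilizers in actions of polynomial degree, presentations and rewriting in their generators, chief series, centralizers of chief factors, and the simple factors of nonabelian chief factors.
- **(T2)** An almost simple quotient of a subgroup of $S_m$ acts faithfully on at most $m$ points [15]. Such an action can be computed in polynomial time [16, Theorem 1.2].
- **(T3)** [11] A normal subgroup of a primitive group of degree at most $m$ is generated by at most $1+\log m$ elements.
- **(T4)** [18] A nontrivial finite group $R$ with $t$ generators is generated by $t+2\log\log|R|+O(1)$ uniform elements with probability at least $1/e$.
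- **(T5)** Let a finite group $R\neq1$ act faithfully and irreducibly on a finite $\mathbb F_p$-space $A$. Then $\dim H^1(R,A)<\dim A$ [1]. The average dimension of the fixed space of an element of $R$ is at most $\frac12\dim A$ [10, Theorem 1.1].

### A.2. Descent to a Smaller Group

Let $r=C_0\lceil\log m\rceil$, where $C_0$ is a large absolute constant.

**Lemma A.1. (Few random elements)** *Let $x_1,\dots,x_r$ be independent uniform elements of a group $R$ of order at most $m!$. Each of the following holds with probability at least $0.9$.*

1. *On a given $R$-set of size at most $2m^2$, the groups $\langle x_1,\dots,x_r\rangle$ and $R$ have the same orbits.*
2. *If $R$ is generated by at most $10\log m$ elements, then $\langle x_1,\dots,x_r\rangle=R$.*
3. *For a given faithful irreducible $\mathbb F_pR$-module $A$ with $\dim A\le m$, no nonzero cocycle $R\to A$ vanishes at all the $x_i$.*

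*Proof.* 1. Call an orbit of the subgroup generated so far incomplete if it is not an $R$-orbit. Its setwise stabilizer in $R$ is proper, so the next element moves it with probability at least $1/2$. Every moved orbit is merged with another moved orbit. Hence each step multiplies the expected number of incomplete orbits by at most $3/4$.

2\. Apply (T4) to six disjoint blocks of the sample.

3\. We may assume $R\ne1$. Let $Z$ be the space of cocycles. The map $\partial:A\to Z$ given by $(\partial a)(y)=ya-a$ is injective, and $\dim Z<2\dim A$ by (T5). The group $R$ acts on $Z$ by $(xc)(y)=c(yx)-c(x)$. The map $\partial$ is equivariant, and
$$xc-c=\partial(c(x)).$$
So $x$ fixes $c$ exactly when $c(x)=0$. By irreducibility, every nonzero invariant subspace of $Z$ contains $\partial A$.

Fix a subspace $V\le Z$ and put $\tau=\mathbb E_x\operatorname{rank}\big((x-1)|_V\big)$. We claim that $\tau\ge\frac1{12}\dim V$. Write $\operatorname{dist}(U,V)=\dim(U+V)-\dim(U\cap V)$, and for $U\le Z$ define
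$$F(U)=\mathbb E_x\operatorname{dist}(U,xV)=2\,\mathbb E_x\dim(U+xV)-\dim U-\dim V .$$
The function $F$ is $R$-invariant and satisfies $F(U\cap U')+F(U+U')\le F(U)+F(U')$. Its minimizers are therefore closed under intersection, and the smallest minimizer $U$ is invariant. Since $V\cap xV$ contains the vectors of $V$ fixed by $x$,
$$\operatorname{dist}(U,V)=F(U)\le F(V)\le2\tau .$$
If $U=0$, then $\dim V\le2\tau$. Otherwise $\partial A\le U$, and (T5) gives
$$\tfrac12\dim A\le\mathbb E_x\operatorname{rank}\big((x-1)|_U\big)\le\operatorname{dist}(U,V)+\tau\le3\tau .$$
Thus $\dim V<2\dim A\le12\tau$, which proves the claim.

Applying the claim repeatedly, the space of cocycles vanishing at $x_1,\dots,x_r$ has expected dimension at most $2m(11/12)^r\le0.1$. □

A *candidate* is a subgroup of $G$ specified by a polynomial-time membership test. We do not require generators for it.

Fix a chief series of $G$, and suppose $H\ne G$. There are unique consecutive terms $N>N'$ with $HN=G\ne HN'$. We call $N/N'$ the *critical factor* and put $\tilde H=HN'$. Conjugate subgroups have the same critical factor.

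The algorithms in the next two lemmas receive $N$, $N'$ and $2r$ independent uniform elements of $H$. Multiplying these by uniform elements of $N'$ gives independent uniform $h_1,\dots,h_{2r}\in\tilde H$. On any other input, the algorithms return either nothing or candidates that may fail to contain $H$.

**Lemma A.2. (Nonabelian factors)** *If $N/N'$ is nonabelian, we can compute in polynomial time a list of candidates that, with probability at least $1/2$, includes some $M$ with $H\le M<G$.*

*Proof.* Write $N/N'=T_1\times\dots\times T_t$ with the $T_j$ simple and $t\le m$.

*Step 1: two almost simple quotients distinguish $\tilde H$ from $G$.* Let $S$ denote the subgroup of $G$ that normalizes each of one or two chosen factors, and put $R=\tilde H\cap S$. Since $N\le S$, we have $G=S\tilde H$ and $S=NR$. We claim that some such $S$ has almost simple quotient maps $\phi_1,\phi_2$ for which $\phi=(\phi_1,\phi_2)$ satisfies $\phi(R)\ne\phi(S)$.

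Start with the normalizer $S$ of $T_1$, and let $\phi_1$ be its conjugation action on $T_1$. If $\phi_1(R)\ne\phi_1(S)$, take $\phi_2=\phi_1$. Otherwise $\phi_1(\tilde H\cap N)$ is a normal subgroup of $T_1$, and there are two cases.

- Case 1: it is trivial. Then $\phi_1|_R$ factors through $R/(R\cap N)\cong S/N$. This gives a quotient map $\phi_2:S\to\phi_1(S)$ that kills $N$ and agrees with $\phi_1$ on $R$. So $\phi(R)$ lies in the diagonal and $\phi(N)$ does not.
- Case 2: it is $T_1$. As $\tilde H$ is transitive on the factors, $(\tilde H\cap N)/N'$ is a proper subdirect subgroup of $\prod T_j$. Such a subgroup is a product of diagonals (Scott's lemma), so it projects onto a diagonal subgroup of some $T_a\times T_b$. Let $S$ normalize both factors, and let $\phi_1,\phi_2$ be the two conjugation actions. Then $\phi(R)$ normalizes this diagonal and $\phi(N)$ does not.

By the Jordan–Hölder theorem, the kernel of an almost simple quotient of $S$ is the centralizer of a factor in any fixed chief series of $S$. So we can try all triples $(S,\phi_1,\phi_2)$. From now on consider one that satisfies the claim.

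*Step 2: passing between $S$ and $G$.* We have $[G:S]\le m^2$. By Lemma A.1, with probability at least $0.9$ the group $\langle h_1,\dots,h_r\rangle$ is transitive on the right cosets $\omega$ of $S$. Choose representatives $t_\omega$ in this group, with $t_S=1$, and put
$$\sigma(\omega,x)=t_\omega\,x\,t_{\omega x}^{-1}\in S .$$
The elements $\sigma(S,h_j)$ with $j>r$ are independent and uniform in $R$.

Since $\sigma(\omega,xy)=\sigma(\omega,x)\sigma(\omega x,y)$, every subgroup $M_0\le\phi(S)$ with a membership test gives a candidate
$$M=\{x\in G:\ \phi(\sigma(\omega,x))\in M_0\text{ for all }\omega\}.$$
Put $P=\phi(R)$ and $Q=\phi(S)$. If $P\le M_0<Q$, then $\tilde H\le M<G$. It remains to find such an $M_0$ from $r$ uniform elements of $P$.

*Step 3: finding $M_0$.* By (T2), $Q_j=\phi_j(S)$ acts faithfully on at most $m$ points. Let $T$ be its socle. Restrict to an orbit on which $T$ acts nontrivially, and pass to block systems for as long as $T$ still acts nontrivially. This takes polynomial time, since it suffices to examine the block systems generated by pairs of points.

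We obtain a faithful transitive action on a set $\Omega_j$ in which every block of size greater than one is $T$-invariant. A $T$-orbit $\Delta$ is therefore a minimal block. Its stabilizer in $Q_j$ acts faithfully on $\Delta$: the kernel is normalized by $T$ and meets $T$ trivially, so it centralizes $T$.

Let $\Lambda$ be generated by our $r$ elements of $P$. We try two choices of $M_0$: the group $\Lambda$, and the group of elements of $Q$ that preserve every $\Lambda$-orbit on $\Omega_1^2\sqcup\Omega_2^2$.

If $P$ and $Q$ have different orbits on this set, the second choice works with probability at least $0.9$ by Lemma A.1. Otherwise $P_j=\phi_j(R)$ is transitive on $\Omega_j$ and has the same blocks as $Q_j$. So the stabilizer $(P_j)_\Delta$ is faithful and primitive on $\Delta$. For any $U\trianglelefteq P_j$, the subgroup $U_\Delta$ is normal in $(P_j)_\Delta$ and has index at most $m$ in $U$. By (T3), $U$ needs at most $1+2\log m$ generators. Now $P$ is an extension of a normal subgroup of $P_2$ by $P_1$, so it needs at most $2+4\log m$ generators. Hence $\Lambda=P$ with probability at least $0.9$. □

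Suppose now that $A=N/N'$ is abelian, so that it is an irreducible $\mathbb F_pG$-module for some prime $p\le m$. The intersection of $\tilde H/N'$ with $A$ is a proper submodule and hence trivial. Thus $\tilde H/N'$ is a complement to $A$, and $[G:\tilde H]=|A|$. Define
$$\psi(x)=\begin{cases}1&x\in\tilde H,\\-1/(|A|-1)&x\notin\tilde H.\end{cases}$$

**Lemma A.3. (Abelian factors)** *If $N/N'$ is abelian, we can construct in polynomial time an integer $k\ge0$, a randomized map $\Phi:G\to\mathbb F_p^k\times\mathbb F_p$, and a procedure that turns any $s\in\mathbb F_p^k$ into a candidate $M_s$. With probability at least $0.9$:*

1. *$\tilde H=M_s$ for some $s$, and $p^k\le K$ and $(p-1)(k+1)\le m$;*
2. *if $x=yhz$, where $h$ is uniform in $H$ or in $G$ and independent of $(y,z)\in G^2$, then $\Phi(x)$ has law $\beta\,\mathcal U_s+(1-\beta)\,\mathcal U$ with $\beta=\mathbb E\psi(x)$.*

*Proof.* A cocycle $G\to A$ is determined by its values on generators, subject to linear equations given by a presentation. By linear algebra we can therefore compute, among the cocycles that vanish at $h_1,\dots,h_r$:

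- a basis $c_1,\dots,c_k$ of the space $V$ of those that also vanish on $N$;
- one cocycle $c_0$ whose restriction to $N$ is the projection $N\to A$.

To see that $c_0$ exists, write each $xN'$ uniquely as $c^*(x)\bar h$ with $c^*(x)\in A$ and $\bar h\in\tilde H/N'$. Then $c^*$ is such a cocycle, and its zero set is $\tilde H$. Consequently $c^*=c_0-\sum_js_jc_j$ for some $s$. In general, let $M_s$ be the zero set of $c_0-\sum_js_jc_j$.

To evaluate $\Phi(x)$, draw a uniform nonzero linear functional $f:A\to\mathbb F_p$ and output
$$a(x)=\big(f(c_1(x)),\dots,f(c_k(x))\big),\qquad b(x)=f(c_0(x)).$$
The error of this equation is $b(x)-\langle s,a(x)\rangle=f(c^*(x))$.

Let $C$ be the centralizer of $A$ in $G$, and put $B=C\cap\tilde H$. Then $C=NB$. Also $B\trianglelefteq G$, because $B/N'$ is centralized by $A$ and normalized by $\tilde H$. Every cocycle restricts to a $G$-equivariant homomorphism on $C$.

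If $c\in V$ vanishes on $B$, it vanishes on $C$ and descends to $G/C$. The $h_i$ are uniform in $G/C$, which acts faithfully on $A$. By Lemma A.1, with probability at least $0.9$ the only such $c$ is zero. Assume that this holds.

For each nonzero $c\in V$, the image $c(B)$ is then a nonzero submodule, so it equals $A$. It follows that for every $f\ne0$ the homomorphism $a:B/N'\to\mathbb F_p^k$ is onto. Hence $p^k$ divides $|\tilde H/N'|$, which divides $K$. Moreover $p^{k+1}$ divides $|G/N'|$, which divides $m!$. This proves part 1.

For $w\in B$ we have $a(wx)=a(w)+a(x)$ and $c^*(wx)=c^*(x)$. Since $B$ is normal and contained in $HN'$, the law of $yhz$ modulo $N'$ is invariant under multiplication by $B$. So $a(x)$ is uniform and independent of the error.

The error is zero when $x\in\tilde H$. Otherwise it is the value of $f$ at a nonzero vector, and takes each nonzero value with probability $|A|/(p(|A|-1))$. In both cases its law given $x$ is $\psi(x)\delta_0+(1-\psi(x))\,\mathrm{Unif}(\mathbb F_p)$. Averaging over $x$ proves part 2. □

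### A.3. Sampling from Closed Walks

Assume from now on that $q>2\eta$. Put $d=n^{\alpha/2}$ and $\delta=d^{-1/3}$, and fix an integer $\ell>6/\alpha$, so that $\delta^\ell=o(1/n)$. Fix an even $L\ge3\ell+2$ with $(q-\eta)^L\ge400\,\eta^L$, and set
$$q'=\tfrac12(q-\eta)^L,\qquad\eta'=2\eta^L\le q'/100 .$$
The constant $C_*$ is chosen last and is sufficiently large. *With high probability* will mean with probability $1-o(m^{-2})$.

We form $(\ell+4)m^2$ disjoint *batches* by sending each edge to any given batch with probability $d/(np_e)$. For one batch, let $W_g,W_a,W_r$ be the adjacency matrices of the three edge types divided by $d$, and let $W$ be their sum. Let $J=\mathbf 1\mathbf 1^T/n$.

Suppose $W_\bullet$ is one of these four matrices and $\theta\in\{q,\eta,\rho,1\}$ is its rate. The Chernoff and matrix Bernstein inequalities [23] show that, with high probability, in every batch $E=W_\bullet-\theta J$ satisfies
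$$\|E\|\le\delta,\qquad\|E\mathbf 1\|_\infty\le\delta. \tag{1}$$
For each fixed $t\ge\ell$ this implies, uniformly in $i$ and $j$,
$$(W_\bullet^t)_{ij}=(\theta^t+o(1))/n. \tag{2}$$
Indeed, expand $(\theta J+E)^t$. The entries of $E^t$ are at most $\delta^t$ in absolute value. The absolute row sums of $E$ are at most 3, so $\|E^a\mathbf 1\|_\infty=O(\delta)$ for fixed $a\ge1$. Hence every term containing both $J$ and $E$ has entries $O(\delta/n)$.

We condition on the graph, the types, the batches and the adversarial labels. Different steps of the algorithm read different batches.

Put $H_i=g_i^{-1}Hg_i$. Let $\mu_i$ be the law of the product of labels along a uniform closed walk of length $L$ at $i$ in a batch, where good and random labels are redrawn independently at each traversal. By (2), the walk is entirely good with probability $q^L+o(1)$, and its product is then uniform in $H_i$. It is entirely adversarial with probability at most $\eta'$.

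**Lemma A.4. (Independent walks)** *With probability $1-O(t^2/d)$, no edge is traversed twice by $t$ independent uniform closed walks of length $L$ at $i$. Up to this error, their observed products are independent samples from $\mu_i$.*

*Proof.* There are $(1+o(1))d^L/n$ closed walks. Suppose two specified steps use the same edge. They cut the walk into three segments, one of which has length $t'\ge\ell$. Expose the walk from both ends up to that segment. The later exposed of the two steps has at most one choice, and every other exposed step has at most $2d$. By (2), the segment has $O(d^{t'}/n)$ completions. So these walks are an $O(1/d)$ fraction of all. The same count applies when one step must use a prescribed edge. A union bound finishes the proof. □

When the critical factor is abelian, the function $\psi$ belonging to $H_i$ is $\psi_i(x)=\psi(g_ixg_i^{-1})$. The next lemma shows that the adversary cannot cancel its mean at every root.

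**Lemma A.5. (A root with positive bias)** *Some $i$ satisfies $\mathbb E_{\mu_i}\psi_i\ge(q-\eta)^L-o(1)$.*

*Proof.* Let $\pi$ be the permutation representation of $G$ on $G/\tilde H$. Let $u$ be the unit vector obtained by centering and normalizing the indicator of the trivial coset. Then $\psi(x)=\langle u,\pi(x)u\rangle$.

Let $\mathcal D$ be the symmetric block matrix with block $\frac1d\,\mathbb E\,\pi(g_iY_{ij}g_j^{-1})$ at each edge $(i,j)$, and put $\mathbf u=n^{-1/2}(u,\dots,u)$. The mean of $\psi(g_iY_{ij}g_j^{-1})$ is $1$ on good edges, $0$ on random edges, and at least $-1$ on adversarial edges. So $\langle\mathbf u,\mathcal D\mathbf u\rangle\ge q-\eta-o(1)$.

Since $L$ is even, the matrix $\Gamma_{ij}=\langle u,(\mathcal D^L)_{ij}u\rangle$ is positive semidefinite. Together with Jensen's inequality, this gives
$$\operatorname{tr}\Gamma\ge\tfrac1n\mathbf 1^T\Gamma\mathbf 1=\langle\mathbf u,\mathcal D^L\mathbf u\rangle\ge\langle\mathbf u,\mathcal D\mathbf u\rangle^L .$$
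Finally $\Gamma_{ii}=(W^L)_{ii}\,\mathbb E_{\mu_i}\psi_i$, and $(W^L)_{ii}=(1+o(1))/n$. □

**Lemma A.6. (Finding a candidate)** *Suppose we have a solver for $\mathrm{Par}(q',\eta')$ that uses $\mathrm{poly}(pk)$ equations. From one batch, with polynomial time and polynomially many solver calls, we can list pairs $(i,M)$ with the following property. If $H\ne G$, then with high probability some pair satisfies $H_i\le M<G$.*

*Proof.* For each root $i$ and each chief factor, we repeat the following trial. Draw $2r$ closed walks and give their products to Lemma A.2 or A.3.

In the abelian case, abandon the trial if $(p-1)(k+1)>m$, and list the unique candidate if $k=0$. Otherwise let $t_0=\mathrm{poly}(m)$ bound the number of equations the solver needs, and apply $\Phi$ to the products of $t_0$ further walks. For each multiple $\theta\in[0,1]$ of $1/(10t_0)$, keep each equation with probability $\theta$ and replace it by a uniform one otherwise. Run the solver and list $M_s$ for its answer $s$.

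Consider the critical factor. If it is abelian, take the root from Lemma A.5, and otherwise take any root. Treat the products as independent samples from $\mu_i$. The first $2r$ walks are all good with probability at least $(q^L/2)^{2r}=m^{-O(1)}$. Given this, a nonabelian trial succeeds with probability at least $1/2$.

In the abelian case, Lemma A.3 applies to every walk that is not entirely adversarial. The equations therefore have law $\beta\,\mathcal U_s+\gamma\nu+(1-\beta-\gamma)\,\mathcal U$, where
$$\gamma\le\eta',\qquad 1-\gamma\ge\beta\ge\mathbb E_{\mu_i}\psi_i-\gamma\ge q' .$$
For $\theta=q'/\beta$, the thinned equations form an instance of $\mathrm{Par}(q',\eta')$, since part of the uniform mass may be counted as adversarial. Rounding $\theta$ to the grid changes their joint law by at most $1/10$ in total variation. So this trial also succeeds with constant conditional probability.

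Thus $m^{O(1)}\log^2n$ trials suffice. They use $m^{O(1)}\log^2n$ walks at this root, so the error in Lemma A.4 is $o(m^{-2})$ when $C_*$ is large. □

### A.4. Propagation of Cosets

Fix a pair $(i_0,M)$, and let $X$ be the set of right cosets of $M$ in $G$. This set may be exponentially large. We store cosets by representatives and compare them with the membership test.

A *section* is a vector $x\in X^n$. It *satisfies* an edge if $x_iY_{ij}=x_j$. When $H_{i_0}\le M$, the section $x_j^*=Mg_{i_0}^{-1}g_j$ satisfies every good edge.

Given a section $x$ and a batch, define the *votes*
$$v_j(y)=\tfrac1d\,\#\{i\sim j:\ x_iY_{ij}=y\},\qquad y\in X .$$
Suppose that $M$ and $x$ do not depend on the good and random labels of the batch. By Hoeffding's inequality, each vote is then within $O(\delta)$ of its mean, except with probability $e^{-\Omega(d^{1/3})}$. This allows a union bound over all $j$, all $y$ and polynomially many sections. Random edges contribute $\rho/|X|+o(1)$ to the mean of every vote.

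**Exploration stage.** This stage produces a section that is correct at most vertices.

**Lemma A.7. (Constantly many anchors)** *From one batch we can list sections in polynomial time so that, if $H_{i_0}\le M$, with high probability one of them agrees with $x^*$ on at least $0.9n$ vertices.*

*Proof.* Let $D$ be the symmetric matrix on $[n]\times X$ with entry $1/d$ between $(i,y)$ and $(j,yY_{ij})$ for every edge and every $y$. Then $\|D\|\le2$. Let $u$ be the indicator of $\{(j,x_j^*):j\in[n]\}$, so that $Du$ is the vector of votes of $x^*$.

At each vertex, the vote for $x_j^*$ exceeds every other vote by at least $q-\eta-o(1)\ge q/2$. Any approximation of $Du$ whose error at $j$ has norm below $q/4$ therefore has its maximum at $x_j^*$.

Put $\epsilon=q/40$. For a large constant integer $b$, the polynomial $F(z)=z\big(1-(1-(z/2)^{2\ell})^b\big)$ is divisible by $z^\ell$ and lies within $\epsilon$ of $z$ on $[-2,2]$. For a basis vector $e_{j,y}$, the vector $D^\ell e_{j,y}$ is nonnegative, and summing it over $X$ gives $W^\ell e_j$. By (2),
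$$\|F(D)e_{j,y}\|^2=O\big(\|D^\ell e_{j,y}\|^2\big)=O(1/n).$$
For independent uniform vertices $j_1,\dots,j_t$, the vector $\hat u=\frac nt\sum_ae_{j_a,x_{j_a}^*}$ has mean $u$, and $\mathbb E\|F(D)(\hat u-u)\|^2=O(n/t)$. So for a constant $t$, some choice of these anchors satisfies
$$\|F(D)\hat u-Du\|\le2\epsilon\sqrt n .$$
Taking the maximum of $F(D)\hat u$ at each vertex then gives at most $64\epsilon^2n/q^2=n/25$ errors.

By (2), each pair $(j,x_j^*)$ is reached from $(i_0,M)$ by a walk of length $\ell$. We try all $t$-tuples of endpoints of such walks. Each vector $F(D)\hat u$ has polynomial support and is computed by enumerating walks of constant length. □

**Final stage.** We update each listed section $\ell$ times, using a new batch each time and replacing every $x_j$ by a coset with the most votes. We then test the section on another batch. Put $\epsilon_1=(q-2\eta)/20$, and sample from $G$ to obtain $\hat\theta$ within $\epsilon_1$ of $1/|X|$. We *accept* $x$ if
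$$v_j(x_j)\ge q+\rho\hat\theta-3\epsilon_1\quad\text{for every }j .$$

**Lemma A.8. (Convergence and verification)** *With high probability, $x^*$ is produced and accepted if $H_{i_0}\le M$. Moreover, for any $M$, every accepted section satisfies all good edges in all batches.*

*Proof.* Suppose $x$ differs from $x^*$ on a set $I$ with $|I|\le n/10$, and put $b_j=(W_g\mathbf 1_I)_j$. Up to $o(1)$, the vote for $x_j^*$ is at least $q-b_j+\rho/|X|$, and every other vote is at most $b_j+\eta+\rho/|X|$. So the update at $j$ is correct unless $b_j\ge q/5$. By (1), this exception occurs at no more than $(10\delta/q)^2|I|$ vertices. After $\ell$ updates no error remains, and $x^*$ passes the test.

Now let $x$ be any accepted section. At each $j$, the expected contribution of good edges to $v_j(x_j)$ is at least $q-\eta-5\epsilon_1=q/2+5\epsilon_1$. Put $y_j=x_jg_j^{-1}$. A good edge is satisfied exactly when $y_ih_{ij}=y_j$. This has probability $1/|y_jH|$ if $y_i$ lies in the orbit $y_jH$, and probability zero otherwise.

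Therefore every $y_j$ is fixed by $H$, and at least $(q/2+5\epsilon_1)d$ good neighbors $i$ of $j$ have $y_i=y_j$. For each level set $I$ of $j\mapsto y_j$, inequality (1) gives
$$(q/2+5\epsilon_1)|I|\le\mathbf 1_I^TW_g\mathbf 1_I\le q|I|^2/n+\delta|I| .$$
So $|I|>n/2$, and there is only one level set. All the $y_j$ equal a single $H$-fixed coset, and every good edge is satisfied. □

**Lemma A.9. (Shrinking the instance)** *Using one more batch, with high probability every accepted section yields an equivalent instance on the unread batches. It has the same rates and the same $K$, and its group of admissible maps is a subgroup $G'\le M$ given by generators.*

*Proof.* Choose representatives $w_j\in x_j$ and put $Y_{ij}'=w_iY_{ij}w_j^{-1}$. The good labels now follow the model with $H'=w_1Hw_1^{-1}$ and $g_j'=w_1g_jw_j^{-1}$. They all lie in $M$ by Lemma A.8. The two solutions are related by $Hg_j=w_1^{-1}H'g_j'w_j$.

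Let $G'$ be generated by those labels $Y'_{ij}$ of the new batch that lie in $M$. A uniform element of $H$ escapes any given proper subgroup with probability at least $1/2$, and $\log K\le m^2$. By Lemma A.4 with $m^2\log^2n$ walks, the products of the original labels along good closed walks at vertex 1 generate $H$ with high probability. This single event gives $H'\le G'$ for all accepted sections. The good edges form a connected graph, so $G'$ also contains every $g_j'$.

Finally, replace each unread label outside $G'$ by a new uniform element of $G'$. Good labels are unaffected, and random labels become uniform in $G'$. Adversarial labels remain independent of the unread good and random labels. □

Lemmas A.6–A.9 make up one round of the algorithm, and iterating them gives the main theorem.

**Theorem A.1.** *Fix $q>0$, $\eta\ge0$ and $0<\alpha\le1$, with $q+\eta\le1$.*

1. *If $q>2\eta$, then $\mathrm{Sync}(q,\eta,\alpha)$ is efficiently solvable for all groups $H\le G\le S_m$, provided that $\mathrm{Par}(q',\eta')$ is. Here $q'>0$ and $\eta'\le q'/100$ are constants, and $\eta'=0$ when $\eta=0$.*
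2. *If $\mathrm{Sync}(q,\eta,\alpha)$ is efficiently solvable, then so is $\mathrm{Par}(q,\eta)$.*
3. *If $q\le2\eta$, no algorithm succeeds on every instance with probability above $1/2$.*

*In particular, K-best synchronization is efficiently solvable throughout the range $q>2\eta$ if and only if the parity problem is. With random outliers only, it is efficiently solvable for every constant $q>0$ if and only if LPN over prime fields is efficiently solvable for every constant $q>0$.*

*Proof.* 1. In each round, list pairs by Lemma A.6 and process all of them by Lemmas A.7–A.9. This reads $\ell+4$ batches. If some resulting instance has $|G'|<|G|$, continue with that instance. Otherwise report $Hg_j=G$ for every $j$, and undo the relabelings of the earlier rounds.

With high probability, a round makes progress whenever $H\ne G$. Progress at least halves $|G|$, so there are at most $m^2$ rounds. The total failure probability is $o(1)$.

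2\. Let $G=\mathbb F_p^{k+1}$ act on $m=p(k+1)$ points by rotating $k+1$ disjoint cycles. Let $H$ be the hyperplane $b=\langle s,a\rangle$, and let every $g_j=1$. Take $n=\mathrm{poly}(m)$ large enough, sample the graph, and place one equation on each edge. This is an instance of $\mathrm{Sync}(q,\eta,\alpha)$, and generators of $H$ determine $s$.

3\. Let $G=S_m$, let $\tau$ be a transposition, and let every $g_j=1$. In one instance, $H=\{1,\tau\}$ and all adversarial labels are $1$. In the other, $H=\{1\}$ and each adversarial label is independently $\tau$ with probability $q/(2\eta)$ and $1$ otherwise. The observations have the same law in both. □

When all outliers are adversarial, the condition $q>2\eta$ reads $q>2/3$. In that case the construction in part 2 may use $G=S_m$, and it encodes binary LPN with noise rate $1-q$.

Placing independent samples on the edges, with all $g_j=1$, also shows that learning an arbitrary permutation group from corrupted uniform samples reduces to the parity problem. Taking $H$ to be the graph of a homomorphism gives the same conclusion for learning homomorphisms between permutation groups under this noise model.

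## B. Unconditional Exact Recovery

This section removes the assumption that a parity solver is available. We first treat all symmetry groups, and then the cases where polynomial time suffices.

### B.1. Subexponential Time for Every Group

We adapt the algorithms of [4, 19] so that they tolerate adversarial equations.

**Lemma B.1.** *If $\eta\le q/100$, then $\mathrm{Par}(q,\eta)$ can be solved from $\mathrm{poly}(pk)$ equations in time $\mathrm{poly}(p)\,2^{O(\kappa/\log\log\kappa)}$, where $\kappa=\max(16,k\log p)$.*

*Proof.* Let $\zeta=\exp(2\pi\mathrm i/p)$, and let $e=b-\langle s,a\rangle$ be the error of an equation. A law is *flat* if $a$ is uniform and independent of $e$. It is *$\beta$-good* if $|\mathbb E\zeta^e|\ge\beta$ and it is a mixture of a flat law with an arbitrary law of weight at most $\beta/100$.

Under a $\beta$-good law, $|\mathbb E\zeta^{b-\langle s',a\rangle}|\le\beta/100$ for every $s'\ne s$. So $O(\kappa/\beta^2)$ equations suffice to recognize $s$ in any list. The same test works for the input law, where the two bounds are $q-\eta$ and $\eta$.

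Suppose $p>k$ or $k$ is bounded. Draw $O(k)$ equations, solve every subset of $k$ of them, and test the solutions. With probability at least $0.9$, some subset consists of linearly independent true equations. Since $k=O(\kappa/\log\kappa)$ here, this is fast enough. So assume that $p\le k$ and that $k$ is large.

*Amplification.* Draw $\lceil\kappa^3\rceil$ equations. Write their empirical measure as $\mu+\nu$, where $\nu$ comes from the adversarial ones. By Hoeffding's inequality, with probability $1-o(1)$:

- $\nu$ has mass at most $q/50$;
- the empirical mean of $\zeta^e$ has modulus at least $q/2$;
- $|\hat\mu(\chi)|=O(1/\kappa)$ for every character $\chi$ that is nontrivial on the hyperplane $e=0$.

Put $\mu_0=\mu*\mathcal U_s$. Parseval's identity gives $\|\mu^{*j}-\mu_0^{*j}\|_1\le2^\kappa\,O(1/\kappa)^j$. Fix $\theta>0$ with $(q/50)^{-\theta}\le2$, and let $t=\lceil C_1\kappa/\log\kappa\rceil$. The sum of $t$ of our equations, chosen with replacement, has law
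$$\sum_j\binom tj\mu^{*j}*\nu^{*(t-j)} .$$
The terms with $j<\theta t$ have total mass at most $2^t(q/50)^{(1-\theta)t}\le(0.08q)^t$. In the other terms, replace $\mu$ by $\mu_0$. This makes them flat and preserves the law of $e$. For large $C_1$, it changes the whole law by at most $2^{-\kappa}$ in total variation. We will use only $2^{o(\kappa)}$ sums, so we may treat them as independent samples from a $\beta_0$-good law with $\beta_0=(q/2)^t$.

*Elimination.* Split the $k$ coordinates into $h=\lfloor\frac12\log\log\kappa\rfloor$ nearly equal blocks. To eliminate a block from a $\beta$-good law, sort equations into buckets by their value on that block. There are $P=2^{O(\kappa/h)}$ buckets. Put $\gamma=\beta/100$.

At least half of the buckets have mass at most $(1+\gamma)/P$. Estimate all masses to within $\gamma/P$, and retain the buckets whose estimate is at most $(1+2\gamma)/P$. In a retained bucket, the arbitrary part has relative weight at most $4\gamma$, and the flat part keeps its error law. The conditional mean of $\zeta^e$ therefore has modulus at least
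$$(1-4\gamma)(\beta-\gamma)-4\gamma\ge\beta/2 .$$

Choose a uniform retained bucket and subtract two unused equations from it. The difference involves only the remaining coordinates. It is flat unless both equations are arbitrary, which has probability at most $16\gamma^2\le\beta^2/400$. Its mean of $\zeta^e$ is the average of the squared moduli of the bucket means. So its law is $(\beta^2/4)$-good.

By Chernoff bounds, $S\ge P\kappa^2$ independent outputs require $O(S)$ inputs, plus $O(P\kappa/\gamma^2)$ for the estimates.

After $h-1$ eliminations, $\beta\ge(\beta_0/4)^{2^h}=2^{-O(\kappa/\sqrt{\log\kappa})}$. We find the remaining block of $s$ by exhaustive testing, and repeat for each block. The total cost is $2^{O(\kappa/\log\log\kappa)}$. □

**Theorem B.1.** *Let $q>2\eta$ and $n\ge m^{C_*}$. For every $H\le G\le S_m$, the K-best solution can be recovered exactly, with probability $1-o(1)$, in time $\mathrm{poly}(n)\,2^{O(m/\log\log m)}$. Given any upper bound $K_0\ge K$, it can also be recovered in time $\mathrm{poly}(n)\,K_0^{O(1/\log\log\log K_0)}$.*

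*Proof.* Use Lemma B.1 as the solver in Lemma A.6. Every call has $k\log p\le(p-1)k\le m$. By Lemma A.3, we may also skip all calls with $p^k>K_0$. □

### B.2. Polynomial Time

**Theorem B.2.** *If $q>2\eta$, then $\mathrm{Sync}(q,\eta,\alpha)$ is efficiently solvable on each of the following classes of instances.*

1. *$H$ is the automorphism group of an unknown edge-colored directed graph on the $m$ points. This includes the isometry group of any point cloud or finite metric space.*
2. *$H$ is generated by $O(\log m)$ elements.*
3. *$H$ is arbitrary, $G=S_m$, and $\eta=0$.*

*Proof.* It suffices to list candidates that include $H$ itself. Indeed, apply Lemmas A.7–A.9 with root 1 and keep the instance with the smallest $|G'|$. It has $|G'|=K$, so $G'=H'$.

As in Lemma A.6, a trial obtains $r$ independent uniform elements of $H$ with probability $m^{-O(1)}$. Let $\Lambda$ be the group they generate. Let $M$ consist of the elements of $G$ that preserve every $\Lambda$-orbit on ordered pairs. With probability at least $0.9$, these are the orbits of $H$. In case 1 we then have $M=H$. In case 2, after enlarging $C_0$ if necessary, we have $\Lambda=H$ with probability at least $0.9$.

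In case 3 we may assume that $m$ is large, since otherwise case 2 applies. Suppose first that $[S_m:M]\ge m^3$, and draw $\Theta(m^2)$ further samples from $\mu_1$. A constant fraction are uniform in $H$, and the rest are uniform in $S_m$. With probability $1-O(1/m)$, those that lie in $M$ generate $H$. We list the group they generate.

Suppose instead that $[S_m:M]<m^3<\binom m4$. For large $m$, a subgroup of index below $\binom m4$ preserves a set of at least $m-3$ points and contains its alternating group [7, Theorem 5.2B]. So $H$ is 2-transitive on that set, with kernel of order at most 6. By (T3), case 2 applies.

Repeating the trial $m^{O(1)}\log^2n$ times completes the proof. □

When $\rho=0$, Lemmas A.7 and A.8 do not use the finiteness of $G$. The proof of case 2 therefore applies, in exact arithmetic, to finite subgroups of $SE(3)$ with $K\le n$. These have two generators, so $O(\log\log n)$ samples suffice by (T4), and membership is tested by listing. For rigid scans under our outlier model, the threshold is again $q>2/3$.

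## C. Comparison with Earlier Approaches

Table 1 compares our guarantees with the recovery theorem of Sun et al. [22], which concerns the same regime of polynomial degree. The division of propagation into an exploration stage and a final stage follows their analysis.

| | Symmetry group | Fraction of correct maps | Cost in $K$ |
|---|---|---|---|
| Sun et al. [22] | finite group of rigid motions | $>0.75^{1/D}$ | at least $K$ |
| Theorem B.1 | any permutation group | $>2/3$, sharp | $K^{o(1)}$, given a polynomial bound on $K$ |
| Theorem B.2 | isometries of any finite metric space | $>2/3$, sharp | none beyond $\mathrm{poly}(n)$ |

Table 1: Exact recovery guarantees. Here $D$ is the diameter of the graph, and the last two rows take all outliers to be adversarial.

Joint recovery of maps and symmetries was studied in [21] by lifting each map to pairs of points. Case 1 of Theorem B.2 uses that idea. Orbits on pairs do not determine a general group, as the hyperplanes in Theorem A.1 show. Recent synchronization guarantees such as [12, 17] assume $H=1$. They allow vanishing $q$, and we do not improve on them in that case.

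The closest work on independent samples is [5, 6]. Brysiewicz and Kim [5] recover permutation groups from error-prone samples using tests for orbits, blocks and containing subgroups. Chen, De and Vijayaraghavan [6] ask whether LPN is the only obstruction to learning a mixture of two subspaces of $\mathbb F_2^k$. They solve the cases of incomparable subspaces and of well separated dimensions. The hyperplane encoding in part 2 of Theorem A.1 appears there. Noisy homomorphism learning was proposed in [3] as a noncommutative generalization of LPN. To our knowledge, neither a reduction from all permutation groups to parities nor a subexponential algorithm for all of them was known.

Several ingredients are borrowed. Guessing a clean sample is the idea of RANSAC [8]. The case analysis in Lemma A.2 follows the structure theory of maximal subgroups [2], and the surjectivity argument in Lemma A.3 is in the spirit of Gaschütz's crowns [9]. Lemma A.1 replaces an almost invariant subspace by an invariant one, a theme studied in [14]. Lemma B.1 uses the elimination of [4] and the sample amplification of [19].

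Our results require known constant rates, polynomial degree, and polynomially more scans than points. The adversary does not see the random labels or the random symmetries on other edges, and the polynomial exponents are large. For $\eta>0$, the equivalent parity problem itself contains adversarial equations, and we do not reduce it to standard LPN.
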